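# Near-optimal sparsity of $\alpha\ell_1-\beta\ell_2$ type regularization without incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The penalty $\alpha\|\cdot\|_1-\beta\|\cdot\|_2$ was proposed for ill-posed problems as a tractable substitute for $\|\cdot\|_0$. We count the nonzero components of its local minimizers, for a quadratic fidelity term and $0<\beta<\alpha$. For every compact operator, the support size of a local minimizer $x\ne0$ exceeds by at most one the number of squared singular values that are at least $\beta/\|x\|_2$. For periodic Gaussian deblurring of random positive images on fine grids of size $\alpha^{-o(1)}$, every local minimizer is asymptotically a sparsest fit, whereas $\ell_1$ regularization of the exact data keeps every pixel. For general operators we replace the $\ell_2$-norm by a family of interpolation norms that contains it. Under an *a posteriori* parameter choice, arbitrary local minimizers then satisfy the usual $\ell_1$ error bound. For every matrix with $M$ columns they have at most $40s\ln(eM/s)$ nonzero components, where $s$ is the worst $\ell_0$ minimum over a ball around the solution whose radius is proportional to that error bound. The logarithm is necessary. We also exhibit matrices on which the support stays bounded while every fixed convex penalty needs arbitrarily many components for some data. A soft thresholding algorithm with a pruning step attains the same error bound and $\ell_0$ comparisons in polynomially many steps.

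Keywords: sparsity regularization, non-convex, local minimizer, $\ell_0$ minimization, singular values, discrepancy principle

## 1. Introduction

We consider a linear equation

$$Ax=y, \tag{1.1}$$

where $A:\ell_2\to Y$ is bounded and $Y$ is a real Hilbert space with norm $\|\cdot\|$. Sequences are indexed by $\mathbb N$ or by $\{1,\dots,M\}$. We assume that (1.1) has a solution $x^\dagger\in\ell_1$ and that we observe $y^\delta$ with $\|y^\delta-y\|\le\delta$. Finding a vector that fits the data with the smallest number $\|x\|_0$ of nonzero components is NP-hard ([1]). The standard substitute is $\ell_1$ regularization ([2]).

Building on [3, 4], Ding and Han [5] proposed the penalty $\alpha\|x\|_1-\beta\|x\|_2$ as a closer approximation of $\|x\|_0$. They proved well-posedness, the rate $O(\delta)$ under a source condition, and finiteness of the support of global minimizers; see [6] for nonlinear equations. All of these properties also hold for $\beta=0$. They leave open whether the non-convex term makes the solution sparser, and how close it comes to the $\ell_0$ minimum.

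Several support bounds are known for non-convex penalties. In [4], the active columns of a local $\ell_1-\ell_2$ minimizer are shown to be linearly independent, which is no restriction when $A$ is injective. The bounds in [7] require sparse eigenvalue conditions. In [8, 9], second-order conditions in a single coordinate exclude small components when the concavity of the penalty exceeds a squared column norm. The closest work is that of Pieper and Petrosyan [10]. For separable concave penalties they prove that local minimizers have finite support and small residual, and they bound the support by the number of data points. Sharp relations between sparsity and accuracy are available for procedures designed for that purpose, such as greedy selection ([11]), rounding ([12]) and adaptive hard thresholding ([13]).

Our aim is to obtain such relations for arbitrary local minimizers and arbitrary operators. We study

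$$\mathcal J(x)=\frac12\|Ax-y^\delta\|^2+\alpha\|x\|_1-\beta\|x\|_{(\kappa)},\qquad \beta=\eta\alpha,\quad \alpha>0,\quad 0<\eta<1, \tag{1.2}$$

where $\kappa$ is a positive integer and

$$\|x\|_{(\kappa)}:=\max\{\langle v,x\rangle:\ \|v\|_\infty\le1,\ \|v\|_2^2\le\kappa\}. \tag{1.3}$$

Since $\|x\|_{(1)}=\|x\|_2$, the case $\kappa=1$ is the functional of [5] with quadratic fidelity. In general, (1.3) is the $K$-functional of the pair $(\ell_1,\ell_2)$ at $\sqrt\kappa$ ([14]). A related penalty subtracts the sum of the $\kappa$ largest moduli ([15]), but it is piecewise linear, and our arguments need curvature.

There are three main results.

First, for $\kappa=1$ the support size is governed by the singular values of $A$ (theorems 2.6 and 2.11). Consider periodic Gaussian deblurring in dimension $d$, with a random positive image on a fine grid of size $\alpha^{-o(1)}$. With high probability, the support size of every local minimizer and the $\ell_0$ minimum are both asymptotic to the same explicit multiple of $(\ln(1/\alpha))^{d/2}$. For exact data, the $\ell_1$ minimizer has no zero component (corollary 4.1).

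Second, if $\alpha$ and $\kappa$ are chosen *a posteriori*, local minimizers are within a logarithmic factor of the $\ell_0$ minimum for every matrix (theorems 2.8 and 2.10). The comparison is with the worst $\ell_0$ minimum in a ball around $x^\dagger$ whose radius is proportional to the error bound. It is not a comparison with the $\ell_0$ minimum of the single given instance. Neither the logarithm nor the freedom in $\kappa$ can be dropped.

Third, there is a family of matrices on which all local minimizers of (1.2), with fixed parameters, have at most 129 nonzero components. On the same family, every fixed convex penalty of equal accuracy needs an unbounded number for some data (proposition 4.2).

The upper bounds share one mechanism. On the small nonzero components of $x$, the $\ell_1$-norm is linear and the subtracted norm is curved. At a local minimizer the fidelity term must compensate this curvature in all directions but one. The corresponding columns therefore have all but one of their singular values bounded from below, and an ill-posed operator has no large set of such columns.

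The paper is organized as follows. Section 2 contains the sparsity and error estimates. Section 3 presents the algorithm. Section 4 treats image deblurring and the examples that show sharpness.

## 2. Sparsity properties

### 2.1. Preliminaries

Put $\gamma=1-\eta$, $a_i=Ae_i$ and $L=\sup_i\|a_i\|$. For an index set $T$, let $x_T$ be the restriction of $x$ to $T$ and let $A_T$ be the corresponding submatrix. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are in decreasing order. Local minimality refers to the $\ell_1$-norm, so it covers every $x\in\ell_1$ that is locally minimal in the $\ell_2$-norm.

Global minimizers exist. Indeed, (1.3) is a norm bounded by $\|\cdot\|_1$. The penalty in (1.2) is therefore at least $\gamma\alpha\|x\|_1$, and it is the supremum of its values at the truncations $(x_1,\dots,x_k,0,\dots)$. Hence it is coercive and weakly lower semi-continuous on $\ell_2$.

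**Definition 2.1.** For $n\ge1$ let

$$\rho_n:=\sup\{\sigma_n(A_T):\ |T|=n+1\},$$

with $\rho_n=0$ if no such $T$ exists. For $t>0$, let $D(t)$ be the largest dimension of a subspace $V\subset\ell_1$ on which $\|Ah\|\ge t\|h\|_1$. If $A$ is compact, let $N(t):=\#\{k:\sigma_k(A)\ge t\}$.

The function $D$ counts the Bernstein numbers of $A:\ell_1\to Y$; see [16] for this and the following notions. The Kolmogorov width of the columns is $d_k=\inf_{\dim W\le k}\sup_i\operatorname{dist}(a_i,W)$, so that $d_0=L$. The entropy number $\mathcal E_n$ is the infimum of the radii for which $2^n$ balls cover $\{Ax:\|x\|_1\le1\}$. The following estimates are of a standard type.

**Lemma 2.2.** *For $0\le k<n$ and $t>0$,*

$$\rho_n^2\le\frac{n+1}{n-k}\,d_k^2,\qquad \rho_n\le2\sqrt{n+1}\,\mathcal E_n,\qquad D(t)\le\frac{\pi L^2}{2t^2}.$$

*If $A$ is compact, then $\rho_n\le\sigma_n(A)$.*

**Proof.** Let $|T|=n+1$ and $\sigma=\sigma_n(A_T)$. If $\dim W\le k$, then

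$$(n-k)\sigma^2\le\sum_{j>k}\sigma_j(A_T)^2\le\sum_{i\in T}\operatorname{dist}(a_i,W)^2,$$

which gives the first bound. The image of the $\ell_1$ unit ball contains an $n$-dimensional Euclidean ball of radius $\sigma/\sqrt{n+1}$. Comparing volumes gives the second bound.

For the third, let $\|Ah\|\ge t\|h\|_1$ on an $n$-dimensional space $V$. There are $b_i\in AV$ with $h_i=\langle b_i,Ah\rangle$ for $h\in V$. Choose $h\in V$ at random so that $Ah$ is standard Gaussian in $AV$. Then

$$\sqrt{2/\pi}\sum_i\|b_i\|=\mathbb E\|h\|_1\le\frac{\sqrt n}{t},\qquad n=\mathbb E\|Ah\|^2=\sum_i\langle a_i,b_i\rangle\le L\sum_i\|b_i\|,$$

and hence $n\le\pi L^2/(2t^2)$. The last assertion follows from the min–max principle. ∎

We next describe the norm (1.3). If $\|x\|_0>\kappa$, there is a unique $\theta=\theta(x)>0$ such that

$$\sum_i\min\{1,x_i^2/\theta^2\}=\kappa. \tag{2.1}$$

Indeed, the sum falls continuously from $\|x\|_0$ to $0$ as $\theta$ grows, and it is strictly decreasing once it is below $\|x\|_0$. Define

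$$u_i(x)=\operatorname{sign}(x_i)\min\{1,|x_i|/\theta\},\qquad T(x)=\{i:0<|x_i|<\theta\}.$$

If $\|x\|_0\le\kappa$, put $\theta=0$, $u(x)=\operatorname{sign}(x)$ and $T(x)=\emptyset$. For $\kappa=1$ and $\|x\|_0>1$ we have $\theta=\|x\|_2$.

**Lemma 2.3 (Curvature).** *Let $x\in\ell_1$, $\theta=\theta(x)$ and $u=u(x)$.*

(i) *$\|x\|_{(\kappa)}=\langle u,x\rangle$.*

(ii) *$(\kappa-|S|)\,\theta\le\|x_{S^c}\|_1$ for every finite set $S$.*

(iii) *If $\theta>0$, at most $\kappa-1$ components satisfy $|x_i|\ge\theta$, and at most $4\kappa$ satisfy $|x_i|\ge\theta/2$.*

(iv) *Let $\theta>0$ and let $h$ be supported in $T(x)$, with $\langle h,x\rangle=0$ and $|x_i+h_i|\le\theta$ on $T(x)$. Then*

$$\|x+h\|_{(\kappa)}\ge\|x\|_{(\kappa)}+\frac{\|h\|_2^2}{\theta+\sqrt{\theta^2+\|h\|_2^2}}. \tag{2.2}$$

**Proof.** The case $\theta=0$ is immediate, so let $\theta>0$. The number $u_i$ maximizes $vx_i-\theta v^2/2$ over $|v|\le1$, and $\|u\|_2^2=\kappa$. Summation over $i$ shows that $u$ attains the maximum in (1.3), which is (i). Part (ii) follows from $\theta u_i^2\le|x_i|$ and $\sum_{i\notin S}u_i^2\ge\kappa-|S|$. Part (iii) follows from (2.1) and $\|x\|_0>\kappa$.

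For (iv), let $T=T(x)$ and $k=\kappa-\#\{i:|x_i|\ge\theta\}\ge1$. Then $\|x_T\|_2^2=k\theta^2$ and $\|x_T+h\|_2^2=k\theta^2+\|h\|_2^2$. Define $v=u$ outside $T$ and $v_T=\sqrt k\,(x_T+h)/\|x_T+h\|_2$. This vector is feasible in (1.3), and

$$\langle v,x+h\rangle-\langle u,x\rangle=\sqrt k\sqrt{k\theta^2+\|h\|_2^2}-k\theta=\frac{\|h\|_2^2}{\theta+\sqrt{\theta^2+\|h\|_2^2/k}}.$$

Since $k\ge1$, this implies (2.2). ∎

With each $x\in\ell_1$ we associate the convex functional

$$Q_x(z)=\frac12\|Az-y^\delta\|^2+\sum_iw_i|z_i|,\qquad w_i=\alpha-\beta|u_i(x)|\in[\gamma\alpha,\alpha].$$

By (1.3) and lemma 2.3(i),

$$\mathcal J(z)\le Q_x(z)\quad\text{for all }z,\qquad \mathcal J(x)=Q_x(x). \tag{2.3}$$

The next definition describes the approximate local minimizers computed in section 3.

**Definition 2.4.** A point $x\in\ell_1$ is *$\varepsilon$-admissible* if

(a) $Q_x(x)\le Q_x(z)+\varepsilon$ for all $z\in\ell_1$;

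(b) $2\theta(x)\|Ah\|^2\ge\beta\|h\|_2^2$ for every finitely supported $h$ with $\langle h,x\rangle=0$ and support in $\{i:0<|x_i|<\theta(x)/2\}$.

**Lemma 2.5.** *Every local minimizer $x$ of $\mathcal J$ minimizes $Q_x$. Moreover,*

$$\theta(x)\|Ah\|^2\ge\beta\|h\|_2^2 \tag{2.4}$$

*for all finitely supported $h$ with $\langle h,x\rangle=0$ and support in $T(x)$. In particular, $x$ is $\varepsilon$-admissible for every $\varepsilon\ge0$.*

**Proof.** By (2.3), $x$ is a local minimizer of the convex functional $Q_x$, hence a global one. For (2.4) we may assume $\theta>0$. If $s>0$ is small, then $x\pm sh$ have the signs of $x$, and (2.2) applies to $\pm sh$. The $\ell_1$ terms cancel in the second difference, so

$$0\le\mathcal J(x+sh)+\mathcal J(x-sh)-2\mathcal J(x)\le s^2\|Ah\|^2-\frac{2\beta s^2\|h\|_2^2}{\theta+\sqrt{\theta^2+s^2\|h\|_2^2}}.$$

Divide by $s^2$ and let $s\to0$. ∎

### 2.2. The support of a local minimizer

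The first theorem holds for all data and all parameters. It says that a local minimizer can have a large support only if it fits the data correspondingly well.

**Theorem 2.6 (Sparsity and accuracy).** *Let $x$ be a local minimizer of $\mathcal J$ with $\|x\|_0\ge\kappa+n$ for some $n\ge1$. Then*

$$\beta\le\theta(x)\rho_n^2\le\frac{\rho_n^2\|x\|_1}{\kappa}, \tag{2.5}$$

*and for every $z\in\ell_1$,*

$$\|Ax-y^\delta\|^2+\|A(x-z)\|^2\le\|Az-y^\delta\|^2+\frac{\rho_n^2}{2\eta\gamma\kappa}\|z\|_1^2. \tag{2.6}$$

*Consequently, if $\kappa=1$ and $A$ is compact, every local minimizer $x\ne0$ satisfies*

$$\|x\|_0\le1+\#\{k:\ \sigma_k(A)^2\ge\beta/\|x\|_2\}. \tag{2.7}$$

**Proof.** By lemma 2.3(iii), $T(x)$ contains a set $T$ of $n+1$ indices. The vectors supported in $T$ and orthogonal to $x$ form an $n$-dimensional space, on which (2.4) holds. Thus $\sigma_n(A_T)^2\ge\beta/\theta$. Together with lemma 2.3(ii) for $S=\emptyset$, this gives (2.5). For $\kappa=1$, (2.7) follows from $\theta=\|x\|_2$ and $\rho_n\le\sigma_n(A)$.

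The function $z\mapsto Q_x(z)-\frac12\|A(z-x)\|^2$ is convex and has the same directional derivatives at $x$ as $Q_x$. It is therefore also minimized at $x$. Using $\gamma\alpha\le w_i\le\alpha$, we obtain, for every local minimizer,

$$\|Ax-y^\delta\|^2+\|A(x-z)\|^2\le\|Az-y^\delta\|^2+2\alpha\bigl(\|z\|_1-\gamma\|x\|_1\bigr). \tag{2.8}$$

If the last bracket is nonpositive, (2.6) is clear. Otherwise (2.5) yields

$$2\alpha\bigl(\|z\|_1-\gamma\|x\|_1\bigr)\le\frac{2\rho_n^2}{\eta\kappa}\|x\|_1\bigl(\|z\|_1-\gamma\|x\|_1\bigr)\le\frac{\rho_n^2\|z\|_1^2}{2\eta\gamma\kappa}.\qquad∎$$

For example, take exact data, $\eta=1/2$ and $z=x^\dagger$. Lemma 2.2 gives

$$\|Ax-y\|\le\begin{cases}\sqrt3\,d_n\|x^\dagger\|_1,&\text{if }\kappa=1\text{ and }\|x\|_0>2n,\\ 3\,\mathcal E_n\|x^\dagger\|_1,&\text{if }\kappa=n\text{ and }\|x\|_0\ge2n.\end{cases}$$

The second line has the form of the estimate proved for the orthogonal greedy algorithm in [11]. Here it holds for all such local minimizers, and (2.8) adds the bound $\|x\|_1\le2\|x^\dagger\|_1$.

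### 2.3. Convergence rate and sparsity under the discrepancy principle

**Assumption 2.7.** *The finite set $S$ and the number $\Gamma\ge0$ satisfy*

$$\|h_S\|_1\le\Gamma\|Ah\|+\frac\gamma2\|h_{S^c}\|_1\qquad\text{for all }h\in\ell_1.$$

This does not restrict $A$, because $S=\emptyset$ and $\Gamma=0$ are always allowed. The source condition of [5], namely $e_i=A^*p_i$ for $i\in S$, allows $\Gamma=\sum_{i\in S}\|p_i\|$. As in [17], we measure the error by

$$\varphi:=\Gamma\delta+\|x^\dagger_{S^c}\|_1.$$

Let $\delta>0$ and $\|y^\delta\|>2\delta$; otherwise $x=0$ already fits the data. We fix $\eta$ and choose the other parameters by two rules. The first is the sequential discrepancy principle ([18]).

**Choice of $\alpha$.** For given $\kappa$, put $\alpha_j=2^{-j}\sup_i|\langle a_i,y^\delta\rangle|$ and $x^0=0$. For $j\ge1$, let $x^j$ be any $(\delta^2/2)$-admissible point for the parameters $\alpha_j$ and $\eta\alpha_j$, for instance any local minimizer. Denote by $x^{[\kappa]}$ the first $x^j$ with $\|Ax^j-y^\delta\|\le2\delta$.

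**Choice of $\kappa$.** Run through $\kappa=1,2,4,\dots$, and let $x^*$ be the first $x^{[\kappa]}$ with $\|x^{[\kappa]}\|_0\le5\kappa$.

The rules do not involve $S$ or $\Gamma$, so the next theorem holds for all pairs in assumption 2.7 simultaneously.

**Theorem 2.8 (Discrepancy principle).** *Let assumption 2.7 hold and put $c=\sqrt{\eta\gamma}/31$. Both rules terminate, and*

$$\|Ax^*-y^\delta\|\le2\delta,\qquad\|x^*-x^\dagger\|_1\le\frac{30\varphi}{\gamma},\qquad\|x^*\|_0\le20\,D\Bigl(\frac{c\delta}{\varphi}\Bigr). \tag{2.9}$$

*The first two estimates hold for every $x^{[\kappa]}$.*

**Proof.** We first show that $\varphi>0$ and that $D:=D(c\delta/\varphi)$ satisfies

$$D\ge\max\{1,|S|\}. \tag{2.10}$$

If $S\ne\emptyset$, then $\Gamma>0$, and $\|Ah\|\ge\|h\|_1/\Gamma\ge\delta\|h\|_1/\varphi$ for all $h$ supported in $S$. If $S=\emptyset$, then $\|Ax^\dagger\|>\delta$ and $\|x^\dagger\|_1\le\varphi$, so we can use the line spanned by $x^\dagger$. This proves (2.10). By lemma 2.2, $D$ is finite.

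Next, $\alpha_0>0$, because otherwise $y^\delta$ is orthogonal to the range of $A$ and $\|y^\delta\|\le\delta$. The point $x^0=0$ is admissible for $\alpha_0$.

Let $x$ be $(\delta^2/2)$-admissible for some $\alpha$. Write $h=x-x^\dagger$ and $r=\|Ax-y^\delta\|$. We use $|x_i^\dagger|-|x_i|\le|h_i|$ on $S$ and $|x_i^\dagger|-|x_i|\le2|x_i^\dagger|-|h_i|$ outside $S$ to get

$$\sum_iw_i\bigl(|x_i^\dagger|-|x_i|\bigr)\le\alpha\|h_S\|_1+2\alpha\|x^\dagger_{S^c}\|_1-\gamma\alpha\|h_{S^c}\|_1.$$

Definition 2.4(a) with $z=x^\dagger$, assumption 2.7 and $\|Ah\|\le r+\delta$ now give

$$r^2+\gamma\alpha\|h_{S^c}\|_1\le2\delta^2+2\alpha\Gamma(r+\delta)+4\alpha\|x^\dagger_{S^c}\|_1. \tag{2.11}$$

If $r>2\delta$, then (2.11) implies $r^2/2<3\alpha\varphi r/\delta$, and therefore $\alpha>\delta^2/(3\varphi)$. Hence the first rule terminates. It stops at an index $j\ge1$, so the accepted parameter satisfies

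$$\alpha>\frac{\delta^2}{6\varphi}. \tag{2.12}$$

For $x=x^{[\kappa]}$ we have $r\le2\delta$. By (2.11), (2.12) and assumption 2.7,

$$\gamma\|h_{S^c}\|_1\le\frac{2\delta^2}{\alpha}+6\varphi\le18\varphi,\qquad\|h_S\|_1\le3\Gamma\delta+9\varphi\le12\varphi.$$

This proves the error estimate. It also gives $\|x_{S^c}\|_1\le19\varphi/\gamma$.

Finally, let $\kappa\ge2D$ and suppose that $x=x^{[\kappa]}$ has more than $5\kappa$ nonzero components. By (2.10), $\kappa\ge2|S|$, so lemma 2.3(ii) gives $\kappa\theta\le38\varphi/\gamma$. By lemma 2.3(iii), there are $\kappa+1$ indices with $0<|x_i|<\theta/2$. The vectors $v$ supported on these indices and orthogonal to $x$ form a space of dimension $\kappa$, on which $\|v\|_1^2\le2\kappa\|v\|_2^2$. Definition 2.4(b) and (2.12) yield

$$\|Av\|^2\ge\frac{\eta\alpha}{4\kappa\theta}\|v\|_1^2\ge\frac{\eta\gamma\delta^2}{912\varphi^2}\|v\|_1^2\ge\Bigl(\frac{c\delta}{\varphi}\Bigr)^2\|v\|_1^2.$$

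Thus $\kappa\le D$, a contradiction. The second rule therefore stops no later than at the first power of two that is at least $2D$. This power is smaller than $4D$, so $\|x^*\|_0\le20D$. ∎

**Remark 2.9.** If $x^\dagger$ is supported in $S$, then $\varphi=\Gamma\delta$. The rate $O(\delta)$ of [5] thus extends to local minimizers. By lemma 2.2 we also have $\|x^*\|_0\le C_\eta L^2\Gamma^2$, independently of $\delta$ and of the operator norm of $A$. In the usual normalization $L=1$, $\Gamma^2=|S|/\mu$, this bound is linear in $|S|/\mu$. A linear dependence on a restricted condition number was obtained in [13] for a hard thresholding algorithm.

### 2.4. Comparison with $\ell_0$ minimization

In this subsection $A$ has $M<\infty$ columns. For $f\in Y$ and $t>0$ let

$$s_0(f,t):=\min\{\|z\|_0:\ \|Az-f\|\le t\}.$$

The size of the coefficients of $z$ is unrestricted. We write $\omega_k$ for the volume of the Euclidean unit ball in $\mathbb R^k$.

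**Theorem 2.10 (Arbitrary matrices).** *In the setting of theorem 2.8, let*

$$s:=\max\{s_0(Ax',2\delta):\ \|x'-x^\dagger\|_1\le16\varphi/c\}.$$

*Then $s\ge1$ and*

$$\|x^*\|_0\le40\,s\ln\frac{eM}{s}. \tag{2.13}$$

**Proof.** Let $D=D(c\delta/\varphi)\ge1$. By (2.9) it suffices to prove $s\ge1$ and $D\le2s\ln(eM/s)$. This is clear if $D<2s$, so assume $D\ge2s$.

Take a $D$-dimensional space $V$ on which $\|Ah\|\ge(c\delta/\varphi)\|h\|_1$. Let $\mathcal B$ be the ball of radius $16\delta$ about the origin in $AV$. Every point of $\mathcal B$ has the form $Ah$ with $\|h\|_1\le16\varphi/c$. By the definition of $s$, it lies within $2\delta$ of one of the $\binom Ms$ affine spaces

$$\operatorname{span}\{a_i:i\in T\}-Ax^\dagger,\qquad|T|=s.$$

Project these spaces orthogonally onto $AV$ and enlarge them to dimension $s$ if necessary. Their $2\delta$-neighborhoods still cover $\mathcal B$.

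The part of $\mathcal B$ in one such neighborhood lies in the product of an $s$-dimensional ball of radius $16\delta$ and a $(D-s)$-dimensional ball of radius $2\delta$. A product of two unit balls lies in a ball of radius $\sqrt2$, so $\omega_s\omega_{D-s}\le2^{D/2}\omega_D$. Each neighborhood therefore covers at most the fraction

$$2^{D/2}\,8^{-(D-s)}\le2^{-D}$$

of the volume of $\mathcal B$. Hence $2^D\le\binom Ms$. This forces $s\ge1$ and $D\le s\log_2(eM/s)$. ∎

For rapidly decaying singular values, the original penalty admits a sharper comparison, made with the $\ell_0$ minimum of the given data.

**Theorem 2.11 (Weyl law for the support).** *Let $\kappa=1$, $M\ge2$, $\alpha>0$ and $0<\zeta<1$. Let $x^\dagger$ be uniformly distributed on a translate of $[0,1/M]^M$ that is contained in $\{\|x\|_1\le2\}$. With probability at least $1-1/M$, the following holds for all data with $\delta^2\le\alpha$ and all $(\alpha/2)$-admissible points $x$, in particular for all local minimizers. We have $\|Ax-y^\delta\|\le3\sqrt\alpha$ and*

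$$(1-\zeta)\,N\bigl(8M^{3+1/\zeta}\sqrt\alpha\bigr)\le s_0(y^\delta,3\sqrt\alpha)\le\|x\|_0\le5+N\bigl(\sqrt{\eta\gamma\alpha/6}\bigr). \tag{2.14}$$

*Only the first inequality in (2.14) can fail on the exceptional event.*

**Proof.** Definition 2.4(a) with $z=x^\dagger$ gives

$$\|Ax-y^\delta\|^2+2\gamma\alpha\|x\|_1\le6\alpha.$$

This proves the residual bound and the middle inequality, and it shows that $\theta(x)\le3/\gamma$. If $\|x\|_0\ge n+5$ with $n\ge1$, then at least $n+1$ components satisfy $0<|x_i|<\theta/2$. As in the proof of theorem 2.6, definition 2.4(b) gives

$$\|x\|_0\ge n+5\quad\Longrightarrow\quad\rho_n^2\ge\frac{\beta}{2\theta}\ge\frac{\eta\gamma\alpha}{6}. \tag{2.15}$$

Since $\rho_n\le\sigma_n(A)$, the last inequality follows.

For the first inequality, put $\Lambda=2M^{3+1/\zeta}$ and $N'=N(4\Lambda\sqrt\alpha)$. We may assume $N'\ge1$. Let $n$ be the largest integer smaller than $(1-\zeta)N'$ and let $k=N'-n$. Then $k\ge1$ and $k>\zeta n$.

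Fix a set $T$ with $|T|=n$. In the span of the first $N'$ left singular vectors, choose a $k$-dimensional subspace $P$ orthogonal to all $a_i$ with $i\in T$. Suppose that some $z$ supported in $T$ satisfies $\|Az-y^\delta\|\le3\sqrt\alpha$ for some data with $\delta^2\le\alpha$. Then for all $p\in P$,

$$|\langle A^*p,x^\dagger\rangle|=|\langle p,A(x^\dagger-z)\rangle|\le4\sqrt\alpha\,\|p\|\le\|A^*p\|_2/\Lambda.$$

Thus $\|Ux^\dagger\|_2\le1/\Lambda$, where the rows of the $k\times M$ matrix $U$ are an orthonormal basis of $A^*P$.

By the Cauchy–Binet formula, some $k\times k$ minor of $U$ has modulus at least $M^{-k/2}$. Conditioning on the other $M-k$ components of $x^\dagger$ shows that $Ux^\dagger$ has a density bounded by $M^{3k/2}$. Therefore

$$\mathbb P\bigl(\|Ux^\dagger\|_2\le1/\Lambda\bigr)\le(2M^{3/2}/\Lambda)^k\le M^{-1-n}.$$

A union bound over the at most $M^n$ sets $T$ completes the proof. ∎

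## 3. Computational approach

We now compute admissible points for a matrix with $M$ columns. The algorithm alternates between the soft thresholding iteration of [2], applied to $Q_x$, and a pruning step. The pruning step follows a direction of negative curvature without changing any sign. It is related to the rounding argument of Beck and Fiala [19], with approximate null vectors in place of exact ones.

Let $\lambda\ge\sigma_1(A)^2>0$ and $0<\varepsilon\le\|y^\delta\|^2$. Put

$$B=\frac{\|y^\delta\|^2}{2\gamma\alpha},\qquad\nu=\frac{\varepsilon}{8\sqrt{M\lambda}\,\|y^\delta\|},\qquad(\mathbb S_{w/\lambda}v)_i=\operatorname{sign}(v_i)\max\{|v_i|-w_i/\lambda,0\}.$$

**Algorithm 1.** Soft thresholding with pruning.

1. Set $x=0$.
2. Form the weights $w$ of $Q_x$. Starting from $z=0$, perform $\lceil2\lambda B^2/\varepsilon\rceil$ iterations
$$z\leftarrow\mathbb S_{w/\lambda}\bigl(z-\lambda^{-1}A^*(Az-y^\delta)\bigr).$$
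Then set all components with $|z_i|<\nu$ to zero.
3. If $Q_x(z)\ge Q_x(x)-\varepsilon/2$, return $x$. Otherwise set $x=z$.
4. While some $h$ with $\|h\|_2=1$ violates definition 2.4(b), do the following. Let $[s_-,s_+]$ be the set of $s$ with $|s|\le\theta(x)/2$ and $x_i(x_i+sh_i)\ge0$ for all $i$. Replace $x$ by whichever of $x+s_-h$ and $x+s_+h$ has the smaller value of $\mathcal J$.
5. Go to step 2.

The test in step 4 asks whether an explicit quadratic form is nonnegative on a subspace. Symmetric Gaussian elimination either confirms this or produces $h$.

**Theorem 3.1.** *Algorithm 1 returns an $\varepsilon$-admissible point after at most $1+\|y^\delta\|^2/\varepsilon$ passes. In each pass, step 4 makes at most $M+10\kappa\max\{0,\ln(B/\nu)\}$ updates.*

**Proof.** A minimizer $\bar z$ of $Q_x$ satisfies $Q_x(\bar z)\le Q_x(0)$, so $\|\bar z\|_2\le B$. The soft thresholding iteration does not increase $Q_x$, and after $k$ iterations from zero its objective gap is at most $\lambda\|\bar z\|_2^2/(2k)$ ([20, theorem 3.1]). Before the truncation in step 2, the gap is therefore at most $\varepsilon/4$ and $\|Az-y^\delta\|\le\|y^\delta\|$. The truncation changes $Az$ by at most $\varepsilon/(8\|y^\delta\|)$, so it increases $Q_x$ by at most $\varepsilon/4$. Thus $Q_x(z)\le\min Q_x+\varepsilon/2$, and a returned point satisfies definition 2.4(a). It satisfies (b) because it is zero or an output of step 4.

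Consider an update in step 4. We have $s_-<0<s_+$ and $2\theta\|Ah\|^2<\beta$. On $[s_-,s_+]$ the function $s\mapsto\|x+sh\|_1$ is affine and (2.2) applies. For some real number $g$ we obtain

$$\mathcal J(x+sh)\le\mathcal J(x)+gs+s^2\Bigl(\frac{\|Ah\|^2}{2}-\frac{\beta}{3\theta}\Bigr)\le\mathcal J(x)+gs.$$

One endpoint has $gs\le0$, so the update does not increase $\mathcal J$. By (2.3), every pass except the last lowers $\mathcal J$ by more than $\varepsilon/2$. Since $0\le\mathcal J(x)\le\mathcal J(0)=\|y^\delta\|^2/2$ throughout, this bounds the number of passes. It also shows that $\theta(x)\le\|x\|_1\le B$.

It remains to count the updates. An update never enlarges the support. Either it removes a component, which happens at most $M$ times in a pass, or $|s|=\theta/2$. For $x'=x+sh$ we have

$$\sum_i\min\{\theta^2,(x_i')^2\}=\kappa\theta^2+s^2.$$

By (2.1), it follows that $\theta(x')\ge\theta$ and then that $\kappa\theta(x')^2\ge\kappa\theta^2+s^2$. So $\theta$ never decreases, and an update with $|s|=\theta/2$ multiplies $\theta^2$ by at least $1+1/(4\kappa)\ge e^{1/(5\kappa)}$. Before the first update $\theta>\nu$, and $\theta\le B$ at all times. The bound follows. ∎

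With $\varepsilon=\delta^2/2$, algorithm 1 supplies the points required in section 2.3. By the proof of theorem 2.8, only logarithmically many values of $\alpha$ and $\kappa$ are tried. Thus, for fixed $\eta$, the guarantees (2.9) and (2.13) are reached in a number of arithmetic operations and square roots that is polynomial in $M$, $\lambda$, $\|y^\delta\|$, $\|x^\dagger\|_1$ and $1/\delta$. With $\varepsilon=\alpha/2\le\|y^\delta\|^2$, the output is covered by theorem 2.11.

## 4. Examples

### 4.1. Ill-conditioned image deblurring

Let $Y=L^2((\mathbb R/2\pi\mathbb Z)^d)$ with the normalized measure. Fix $\tau>0$ and consider the periodic Gaussian point-spread function

$$G(t)=\sum_{\xi\in\mathbb Z^d}e^{-\tau|\xi|^2}e^{\mathrm i\xi\cdot t}.$$

Let $t_1,\dots,t_M$ be the uniform grid with $M=m^d$ points and put $a_i=G(\cdot-t_i)$. This is a periodic counterpart of the deblurring problem in [5]. Define

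$$W(\alpha)=\omega_d\Bigl(\frac{\ln(1/\alpha)}{2\tau}\Bigr)^{d/2}.$$

**Corollary 4.1.** *Fix $\eta$ and $\kappa=1$. Let $\alpha\to0$ with $m/\sqrt{\ln(1/\alpha)}\to\infty$. Let $x^\dagger\in[1/M,2/M]^M$ and $\delta^2\le\alpha$. Let $x$ be any local minimizer of $\mathcal J$, or any $(\alpha/2)$-admissible point, and write $s_0=s_0(y^\delta,3\sqrt\alpha)$.*

(i) *For all such $x^\dagger$ and all such grids,*
$$(2^{-d}-o(1))\,W(\alpha)\le s_0\le\|x\|_0\le(1+o(1))\,W(\alpha).$$

(ii) *If $\ln M=o(\ln(1/\alpha))$, then for $x^\dagger$ outside a subset of the cube of relative measure at most $1/M$,*
$$\|x\|_0=(1+o(1))\,s_0=(1+o(1))\,W(\alpha).$$

(iii) *For $\beta=0$, exact data and $\alpha<1$, the minimizer is unique and has $M$ nonzero components.*

**Proof.** (i) Fix $0<\zeta<1$ and let $K_\pm=(1\pm\zeta)\sqrt{\ln(1/\alpha)/(2\tau)}$. Put $k=\#\{\xi:|\xi|\le K_+\}$. Truncating the Fourier series gives

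$$d_k^2\le\sum_{|\xi|>K_+}e^{-2\tau|\xi|^2}=O(\alpha^{1+\zeta}).$$

By lemma 2.2, $\rho_{k+1}^2\le(k+2)d_k^2=o(\alpha)$. Hence (2.15) gives $\|x\|_0\le k+5$ for small $\alpha$.

Conversely, suppose that $\|z\|_0<\#\{\xi:|\xi|\le K_-/2\}$. There is a trigonometric polynomial $p$ with these frequencies and unit $L^2$-norm that vanishes at all $t_i$ with $z_i\ne0$. The polynomial $q=|p|^2$ has frequencies $|\xi|\le K_-<m$, mean one, and Fourier coefficients of modulus at most one. In particular $\sum_iq(t_i)=M$. Put $h=x^\dagger-z$ and $\hat h(\xi)=\sum_ih_ie^{-\mathrm i\xi\cdot t_i}$. Since $\|Ah\|^2=\sum_\xi e^{-2\tau|\xi|^2}|\hat h(\xi)|^2$, we obtain

$$1\le\sum_iq(t_i)h_i\le\sum_{|\xi|\le K_-}|\hat h(\xi)|\le CK_-^{d/2}\,\alpha^{-(1-\zeta)^2/2}\,\|Ah\|.$$

For small $\alpha$ this excludes $\|Ah\|\le4\sqrt\alpha$. Counting lattice points and letting $\zeta\to0$ proves (i).

(ii) The discrete Fourier transform diagonalizes $A^*A$. The eigenvalues are

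$$M\sum_{l\in\mathbb Z^d}e^{-2\tau|\xi+ml|^2}\ge Me^{-2\tau|\xi|^2},\qquad\xi\in(-m/2,m/2]^d\cap\mathbb Z^d.$$

Take $\zeta=(\ln M/\ln(1/\alpha))^{1/2}$ in theorem 2.11. Then $\zeta\to0$ and $M^{3+1/\zeta}=\alpha^{-o(1)}$, so the left side of (2.14) is at least $(1-o(1))W(\alpha)$. Now use (i).

(iii) The matrix $A^*A$ is positive definite, and $A^*A\mathbf 1=\mu\mathbf 1$ with $\mu\ge M$. The vector $x=x^\dagger-(\alpha/\mu)\mathbf 1$ is positive and satisfies $A^*(y-Ax)=\alpha\mathbf 1$. It is therefore the unique minimizer. ∎

### 4.2. Comparison with convex penalties

The bounds of section 2 have no analogue for a fixed convex penalty, even one adapted to $A$. Let $Y=\mathbb R^m$, and let the columns of $A$ be a finite $\frac12$-net of the unit sphere. Put $\mathcal Y=\{y:\|y\|\le1/2\}$. We consider exact data $y\in\mathcal Y$.

**Proposition 4.2.** (i) *Let $\alpha=1/16$, $\eta=1/2$ and $\kappa=129$. For every $y\in\mathcal Y$, every local minimizer of $\mathcal J$ satisfies $\|Ax-y\|\le1/4$ and $\|x\|_0\le129$.*

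(ii) *Let $\Psi$ be a proper convex functional such that, for every $y\in\mathcal Y$, the functional $\frac12\|Ax-y\|^2+\Psi(x)$ has a minimizer with $\|Ax-y\|\le1/4$. Then for some $y\in\mathcal Y$, all its minimizers satisfy $\|x\|_0\ge m$.*

**Proof.** (i) Every unit vector has inner product at least $7/8$ with some column. Hence $\mathcal Y$ lies in the convex hull of the columns, and $y=Ax^\dagger$ with $\|x^\dagger\|_1\le1$. By (2.8), $\|Ax-y\|^2\le\alpha$ and $\|x\|_1\le2$. Lemma 2.2 gives $\rho_1^2\le2$. If $\|x\|_0>\kappa$, then (2.5) implies $1/32\le4/129$, which is false.

(ii) Let $x$ and $x'$ be minimizers for $y$ and $y'$. Adding their variational inequalities gives $\|Ax-Ax'\|^2\le\langle y-y',Ax-Ax'\rangle$. Thus $F(y):=Ax$ does not depend on the minimizer and is continuous. Choose $v$ with $\|v\|\le1/4$ outside the finitely many subspaces spanned by fewer than $m$ columns. The map $y\mapsto v+y-F(y)$ sends $\mathcal Y$ into itself. By Brouwer's theorem it has a fixed point, at which $F(y)=v$. Every $x$ with $Ax=v$ has at least $m$ nonzero components. ∎

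### 4.3. Sharpness

**The choice $\kappa=1$ does not suffice for all operators.** Let $f_*,f_0,\dots,f_m$ be orthonormal, with $m\ge50$. Take the columns $a_*=f_*$ and $a_i=(f_0+f_i)/\sqrt2$ for $1\le i\le m$. Let $x^\dagger_*=1$, $x_i^\dagger=1/m$ and $y=Ax^\dagger$. The vector with $z_*=1$ and fifty further components equal to $1/50$ has residual at most $1/10$. In contrast, for $\kappa=1$ and any $0<\beta<\alpha$, every local minimizer with residual at most $1/10$ has all $m+1$ components nonzero.

To see this, let $r=y-Ax$. The $f_*$ and $f_0$ components of $r$ show that $x_*\ge0.9$ and that $x_i>0$ for some $1\le i\le m$. Put $t=\beta/\|x\|_2$. Since $x$ minimizes $Q_x$,

$$\langle a_*,r\rangle=\alpha-tx_*,\qquad\langle a_i,r\rangle=\alpha-tx_i,\qquad\langle a_j,r\rangle\le\alpha\quad\text{for all }j.$$

Because $\min\{x_*,x_i\}\le\|x\|_2/\sqrt2$, we get $(1-1/\sqrt2)\alpha\le1/10$, and hence $t<1/2$. If some $x_j$ vanished, then $x_i/2=\langle a_j-a_i,r\rangle\le tx_i$, a contradiction.

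**The logarithm in (2.13) is necessary.** Start with the $m\times m$ identity matrix, $x^\dagger=\mathbf 1/m$, $y^\delta=y$ and $\delta=1/(4\sqrt m)$. Take $S=\emptyset$ and $\Gamma=0$, so that $\varphi=1$. By a volume comparison, the $\ell_1$ ball of radius $1+16/c$ in $\mathbb R^m$ is covered by $C_\eta^m$ Euclidean balls of radius $2\delta$. Append very small positive multiples of their centers as additional columns. Then $s=1$ and $\ln M=O(m)$.

Let $x$ be any vector satisfying the first two estimates in (2.9). Its $\ell_1$-norm is at most $1+30/\gamma$, so the additional columns contribute at most $\delta/2$ to $Ax$ if the multiples are small enough. At most $(5\delta m/2)^2<m/2$ of the first $m$ components of $x$ can then vanish. Hence $\|x\|_0\ge m/2\ge c_\eta\ln M$ for some $c_\eta>0$.

## 5. Conclusion

For $0<\beta<\alpha$, the non-convex term limits the support of every local minimizer through the spectral size of the operator. In the deblurring regime of corollary 4.1(ii), the penalty of Ding and Han attains the $\ell_0$ minimum asymptotically. For general matrices it can fail badly, but its extension (1.2) is within a sharp logarithmic factor of the worst $\ell_0$ minimum in a ball around the solution. Global minimization is not needed for either statement. The limiting case $\alpha=\beta$ and non-quadratic fidelity terms are not covered.
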